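# Worst-case weighted tardiness with budget uncertainty is polynomially solvable

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider a fixed sequence of jobs with release dates, in which at most $\Gamma$ processing times deviate and each job pays its own nondecreasing convex function of its completion time. We prove that dynamic programming finds the largest total penalty in polynomial time. Earlier exact algorithms were at best pseudo-polynomial, even for weighted tardiness. The result extends to any fixed number of budgets imposed on prefixes of the sequence. In contrast, the problem is W[1]-hard with respect to the number of such budgets and $\mathcal{NP}$-hard when that number is unrestricted. The same construction shows that robust lot-sizing with time-dependent costs and budgets is $\mathcal{NP}$-hard.

*Keywords:* robust optimization, weighted tardiness, budget uncertainty, parametric dynamic programming, lot-sizing

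## 1. Introduction

Jobs $[n]=\{1,\dots,n\}$ are processed in the order of their indices. Job $i$ has a release date $r_i$, a nominal processing time $\bar p_i$ and a deviation $\hat p_i$, all nonnegative integers. A scenario $\delta\in\{0,1\}^n$ yields the completion times
$$t_0(\delta)=0,\qquad t_i(\delta)=\max(t_{i-1}(\delta),r_i)+\bar p_i+\delta_i\hat p_i .$$
Each job also has a nondecreasing convex penalty $f_i:\mathbb Z_{\ge0}\to\mathbb Z_{\ge0}$, given by an evaluation oracle. The main example is the weighted tardiness $f_i(t)=w_i(t-d_i)^+$. Given a set $I\subseteq[n]$ of $q$ positions, with $n\in I$, and nonnegative integer budgets $\Gamma_i$, we study
$$\max\Big\{\sum_{i\in[n]}f_i(t_i(\delta))\ \Big|\ \delta\in\{0,1\}^n,\ \sum_{j\le i}\delta_j\le\Gamma_i\ \ \forall i\in I\Big\}.\tag{1}$$
For $q=1$, the scenarios form the budget uncertainty set of Bertsimas and Sim [1]. Budgets on prefixes are those used in robust inventory theory [2, 3].

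Let $H=\max_i r_i+\sum_i(\bar p_i+\hat p_i)$, and let $L\ge1$ be the smallest integer such that both $H$ and $\sum_i f_i(H+1)$ are at most $2^L$. For weighted tardiness, $L$ is at most linear in the length of the binary input.

### 1.1. Motivation

Problem (1) asks for the robust cost of one schedule, or of one route with soft time windows. Exact methods solve it to generate scenarios [4], and local search solves it to compare solutions.

Malheiros, Pessoa, Poss and Subramanian [5] solve the case $q=1$, $f_i(t)=(t-d_i)^+$ in $O(n^2\Gamma)$ time. Their dynamic program has a state $\beta$ that counts the tardy jobs still to come. When jobs have different weights, as in [6], $\beta$ becomes a sum of weights and can take exponentially many values. They point out this pseudo-polynomial behavior in the closely related setting of lot-sizing [5, Remark 1].

The earlier algorithm of Agra, Santos, Nace and Poss [7] handles general convex costs and leads to approximation schemes, but it is pseudo-polynomial in the deviations. To our knowledge, it was not known whether both pseudo-polynomial factors can be avoided at once. Polynomial algorithms are known when a cardinality budget applies directly to cumulative quantities [8], but in that different model deviations do not propagate.

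### 1.2. Contributions

Our main result removes the pseudo-polynomial factors.

**Theorem 1.** *For nondecreasing convex penalties, problem (1) can be solved with $(nL)^{O(q)}$ bit operations and oracle calls. In particular, the worst-case weighted tardiness under one budget can be computed in polynomial time.*

The algorithm, given in Section 2, treats the state $\beta$ of [5] as a real parameter and stores only the linear pieces of the value function. The difficulty is to bound the number of pieces, which is superpolynomial for other parametric dynamic programs such as shortest paths [9]. Sections 3 and 4 prove a polynomial bound for one budget and no release dates. Section 5 deduces the theorem.

Section 6 shows that the dependence on $q$ cannot be avoided.

**Theorem 2.** *For weighted tardiness without release dates, problem (1) is W[1]-hard with parameter $q$, and $\mathcal{NP}$-hard when $q$ is part of the input.*

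The same construction applies to the min-max lot-sizing problem of Bienstock and Özbay [3], which we recall in Section 6.

**Theorem 3.** *Robust lot-sizing with time-dependent linear costs, no set-up costs and no capacities is $\mathcal{NP}$-hard for the budgets $\Gamma_i=\lceil i/2\rceil$, even with zero holding costs. With zero holding costs and a fixed number of integer budgets, it is polynomially solvable.*

Both hardness results use numbers written in binary.

## 2. Dynamic programming algorithm

Consider the vectors $\delta\in\{0,1\}^i$ that have exactly $\gamma$ ones and satisfy the budgets in $I\cap[i]$. The *label* of such a vector is the pair $(t,C)$ with $t=t_i(\delta)$ and $C=\sum_{j\le i}f_j(t_j(\delta))$. For real $\beta\ge0$, let $F(i,\gamma,\beta)$ be the maximum of $C+\beta t$ over these labels.

This function is convex and piecewise linear in $\beta$. Let $\mathcal L(i,\gamma)$ be the set of labels that define its pieces on $(0,\infty)$, which is empty if there is no such vector. By continuity, $\mathcal L(i,\gamma)$ contains a maximizer for every $\beta\ge0$. The optimal value of (1) is $\max_\gamma F(n,\gamma,0)$.

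We start from $\mathcal L(0,0)=\{(0,0)\}$. For $z\in\{0,1\}$, the *extension* of a label $(t,C)\in\mathcal L(i-1,\gamma-z)$ is
$$\big(\chi_z(t),\ C+f_i(\chi_z(t))\big),\qquad\text{where }\chi_z(t)=\max(t,r_i)+\bar p_i+z\hat p_i .$$

**Proposition 1.** *If $i\in I$ and $\gamma>\Gamma_i$, then $\mathcal L(i,\gamma)$ is empty. Otherwise, $F(i,\gamma,\cdot)$ is the upper envelope of the lines defined by the extensions of $\mathcal L(i-1,\gamma)$ and $\mathcal L(i-1,\gamma-1)$.*

*Proof.* The first statement is immediate. In the second case, every extension is a feasible label. Conversely, let $\delta$ attain $F(i,\gamma,\beta)$, let $z=\delta_i$, and let $(t,C)$ be the label of the first $i-1$ components of $\delta$. The function $\psi=f_i\circ\chi_z+\beta\chi_z$ is nondecreasing and convex, so $b=\psi(t+1)-\psi(t)\ge0$. Some $(t',C')\in\mathcal L(i-1,\gamma-z)$ satisfies $C'+bt'\ge C+bt$. Then
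$$C'+\psi(t')\ge C'+\psi(t)+b(t'-t)\ge C+\psi(t)=F(i,\gamma,\beta).\qquad\square$$

The algorithm thus computes $O(n^2)$ upper envelopes of lines whose coefficients have $O(L)$ bits. It remains to bound $|\mathcal L(i,\gamma)|$.

## 3. Exchanging deviations

In this section and the next, we work with one budget and no release dates. Let $a_1,\dots,a_n$ be positive integers, and let $g_1,\dots,g_n:\mathbb Z_{\ge0}\to\mathbb Z_{\ge0}$ be nondecreasing and convex. Assume that $\sum_j a_j$ and $\sum_i g_i(a_1+\dots+a_i+1)$ are at most $2^L$. For a fixed $\gamma$, define
$$s_i(\delta)=\sum_{j\le i}a_j\delta_j,\qquad V(\delta,\beta)=\sum_{i\in[n]} g_i(s_i(\delta))+\beta s_n(\delta),\qquad G(\beta)=\max_{\sum_j\delta_j=\gamma}V(\delta,\beta).$$
Our aim is to count the pieces of $G$ on $(0,\infty)$, so we may assume $0<\gamma<n$. Among several maximizers, we call *best* the lexicographically largest one.

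For each piece, we select one point $\beta$ in its interior: the midpoint if the piece is bounded, and its left end plus one otherwise. Together with the best vector $\delta$ at $\beta$, this point forms the *witness* of the piece. Every maximizer at $\beta$ has the same value of $s_n$, namely the slope of the piece. In particular, distinct witnesses have distinct vectors $\delta$.

For a witness, write $s_i=s_i(\delta)$ and define
$$y_i=g_i(s_i+1)-g_i(s_i),\qquad W_j=\beta+\sum_{i\ge j}y_i,\qquad m_j=a_jW_j,\qquad \lambda=\min\{m_j\mid\delta_j=1\}.$$
We call $m_j$ the *marginal value* of job $j$ and $\lambda$ the *threshold*. The threshold plays the role of the dual variable of the budget in [1].

By convexity, $g_i$ lies above its *tangent* $s\mapsto g_i(s_i)+y_i(s-s_i)$ at all integers. Summing the tangents gives, for any binary vector $\eta$,
$$V(\eta,\beta)\ge V(\delta,\beta)+\sum_j m_j(\eta_j-\delta_j).\tag{2}$$

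**Proposition 2.** *Every witness has the following properties.*

1. *If $\delta_j=0$, then $m_j\le\lambda$. Hence $\lambda$ lies between $m_j$ and $m_k$ whenever $\delta_j\ne\delta_k$.*
2. *If $j<k$, $\delta_j\ne\delta_k$ and $m_j=m_k$, then $a_j=a_k$ and $\delta_j=1$.*
3. *If $l\le k$ and $\delta_l=0$, then $a_l\le a_k\lambda/m_k$. If $l\ge j$ and $\delta_l=1$, then $a_l\ge a_j\lambda/m_j$.*

*Proof.* Apply (2) to a vector obtained by swapping a one and a zero of $\delta$. Optimality of $\delta$ gives the first property. If the two marginal values are equal, the new vector is also optimal. It therefore has the same $s_n$ and is lexicographically smaller, which gives the second property.

Since the $g_i$ are nondecreasing, $W_1\ge\dots\ge W_n>0$. The third property follows from $a_lW_k\le m_l\le\lambda$ in the first case, and from $a_lW_j\ge m_l\ge\lambda$ in the second. □

We next compare two witnesses. Quantities of the second one carry a prime, and $\Delta X$ stands for $X'-X$.

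**Proposition 3.** *Let $j<k$. Consider two witnesses with $\delta_j\ne\delta_k$ and $\delta'_j\ne\delta'_k$ that have the same number of ones strictly between $j$ and $k$. Set*
$$P=\sum_{j<l<k}a_l\delta_l,\qquad E=|m_j-m_k|+|m'_j-m'_k|,\qquad D=\Delta s_{j-1}+a_j .$$
*Then*
$$\frac{D}{a_j}\Big(\Delta m_j-\Delta m_k+(a_k-a_j)\Delta W_k\Big)+\Delta P\,\Delta W_k\ \ge\ -E.\tag{3}$$

*Proof.* Swapping components $j$ and $k$ where necessary, turn $\delta$ into $\eta$ with $\eta_j=0$, and $\delta'$ into $\eta'$ with $\eta'_j=1$. Then $s_j(\eta')-s_j(\eta)=D$. Evaluate $\eta$ with $\beta$ and the tangents of the first witness, and $\eta'$ with $\beta'$ and those of the second. The two values add up to at least $G(\beta)+G(\beta')-E$.

Now exchange the components of $\eta$ and $\eta'$ strictly between $j$ and $k$. Also exchange the tangents used at positions $j,\dots,k-1$. The sum of the two values changes as follows.

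- At a position $j\le i<k$, the argument of the first witness's tangent increases by $D$, and that of the second witness's tangent decreases by $D$. These positions contribute $-D(\Delta W_j-\Delta W_k)$.
- At a position $i\ge k$, $s_i$ increases by $\Delta P$ in the first vector and decreases by $\Delta P$ in the second. Including the terms in $\beta$ and $\beta'$, these positions contribute $-\Delta P\,\Delta W_k$.

Both new vectors have $\gamma$ ones, and tangents underestimate penalties. The new sum is therefore at most $G(\beta)+G(\beta')$, so
$$D(\Delta W_j-\Delta W_k)+\Delta P\,\Delta W_k\ge-E .$$
Substituting $a_j(\Delta W_j-\Delta W_k)=\Delta m_j-\Delta m_k+(a_k-a_j)\Delta W_k$ yields (3). □

Our last tool shows that few vectors are compatible with one given threshold. A *pattern* is a binary vector $z$ indexed by an interval $\{u,\dots,v\}$. Given an offset $s$ and a parameter $b>0$, let $s_i=s+\sum_{l=u}^i a_lz_l$. The value of the pattern is $\sum_{i=u}^v g_i(s_i)+bs_v$. Its quantities $y_i$, $W_j$ and $m_j$ are defined as above, with $v$ and $b$ in place of $n$ and $\beta$. Patterns are compared only with patterns having the same number of ones.

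If a pattern is best, then its restriction to a subinterval $\{u',\dots,v'\}$ is best for the offset $s_{u'-1}$ and the parameter $b+\sum_{i=v'+1}^v y_i$. Indeed, the tangents after $v'$ show that replacing the restriction changes the whole value by at least as much as it changes the value of the restriction.

Given an offset and a real $\mu$, call a pattern *$\mu$-admissible* if there is a $b>0$ for which it is best and satisfies
$$z_j=1\Rightarrow m_j\ge\mu,\qquad z_j=0\Rightarrow m_j\le\mu .$$

**Proposition 4.** *For a given interval, offset and $\mu$, there are $O(n^2)$ $\mu$-admissible patterns.*

*Proof.* Fix $u$ and the offset, and let $v$ grow. Deleting the last component of an admissible pattern on $\{u,\dots,v\}$ leaves an admissible pattern $z$, with parameter $W_v=m_v/a_v$.

Suppose that both extensions of $z$ are admissible. Then $z$ is best for some parameter at most $\mu/a_v$, and for some parameter at least $\mu/a_v$. Values are affine in the parameter and ties are broken by a fixed order, so $z$ is best at $\mu/a_v$. For each number of ones, only one pattern has this property. Hence the number of admissible patterns increases by at most $n$ at each step. □

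## 4. Number of pieces

Proposition 4 does not suffice, because the threshold varies with the witness. We group the witnesses according to how close they are to a tie between jobs with different deviations. Define
$$\theta_{jk}=1-\frac{\min(a_j,a_k)}{\max(a_j,a_k)},$$
and let the *margin* of a witness be
$$\rho=\min\Big(\{\lambda\}\cup\Big\{\frac{|m_j-m_k|}{\theta_{jk}}\ \Big|\ \delta_j\ne\delta_k,\ a_j\ne a_k\Big\}\Big).$$
By Proposition 2, $\rho>0$. We first show that the thresholds of witnesses with a small margin lie in few short intervals. We then show that an interval contains the thresholds of few witnesses whose margin is large relative to its length.

**Proposition 5.** *For every $R>0$, the thresholds of the witnesses with $\rho\le R$ can be covered by $O(n^5)$ intervals of length $R$.*

*Proof.* Two intervals cover $[0,2R]$, so consider a witness with $\lambda>2R$. Its margin is attained by a pair $j<k$ with $\delta_j\ne\delta_k$, $a_j\ne a_k$ and $|m_j-m_k|\le\theta_{jk}R$. Since $\lambda$ lies between $m_j$ and $m_k$, both exceed $R$, and
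$$|\lambda/m_j-1|\le\theta_{jk},\qquad|\lambda/m_k-1|\le\theta_{jk}.\tag{4}$$
If $a_j>a_k$, then $W_j\ge W_k$ gives $m_j-m_k\ge\theta_{jk}m_j>\theta_{jk}R$, a contradiction. Thus $\tau=a_k-a_j$ is positive, and $\theta_{jk}=\tau/a_k$.

Combining (4) with the third property of Proposition 2 gives two restrictions.

- Every job $l<j$ with $a_l>2a_j$ has $\delta_l=1$. Hence $s_{j-1}$ belongs to an interval of length $2na_j$ that depends only on $j$.
- A job $j<l<k$ has $\delta_l=1$ if $a_l>a_k+\tau$, and $\delta_l=0$ if $a_l<a_j-\tau$. Hence $P$ belongs to an interval of length $3n\tau$ that depends only on $j$, $k$ and the number of ones between them.

Classify the witnesses by $j$, by $k$, by that number of ones, by $s_{j-1}$ up to precision $a_j/2$, and by $P$ up to precision $\tau/4$. There are $O(n^5)$ classes.

Take two witnesses of one class, ordered so that $\xi=-\tau\Delta W_k\ge0$. In (3), we have $D/a_j\ge1/2$, $\Delta m_j-\Delta m_k\le E$ and $\Delta P\,\Delta W_k\le\xi/4$. Therefore either $\xi\le E$, or $(E-\xi)/2+\xi/4\ge-E$. In both cases,
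$$\xi\le6E\le12\tau R/a_k .$$
This means that $|\Delta m_k|\le12R$, so $|\Delta\lambda|\le14R$. Each class is thus covered by a constant number of intervals. □

**Proposition 6.** *Let $\varepsilon=1/(60n)$. For every real $\mu$ and every $\omega>0$, there are $O(n^{10})$ witnesses with $\lambda\in[\mu,\mu+\omega]$ and $\rho\ge\omega/\varepsilon$.*

*Proof.* By the definition of the margin, these witnesses satisfy
$$\lambda\ge\omega/\varepsilon,\qquad\text{and}\qquad\theta_{jk}\le\varepsilon|m_j-m_k|/\omega\quad\text{whenever }\delta_j\ne\delta_k.\tag{5}$$

*Step 1: reduction to jobs with nearly equal deviations.* Call job $j$ *critical* if $m_j\in[\mu,\mu+\omega]$. Only a critical job with $\delta_j=0$ can violate the implications that define $\mu$-admissibility. By Proposition 4, there are $O(n^2)$ witnesses without such a job.

Every other witness has critical jobs of both kinds, since the job defining $\lambda$ is critical. By (5), the deviations of two critical jobs of different kinds are in a ratio of at least $1-\varepsilon$. The ratio is therefore at least $(1-\varepsilon)^2$ for any two critical jobs.

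Let $u$ and $v$ be the first and last critical jobs. The pattern before $u$ is $\mu$-admissible for offset $0$, and the pattern after $v$ is $\mu$-admissible for offset $s_v$. Classify the witnesses by $u$, by $v$, by the pattern before $u$, and by the number of ones in $\{u,\dots,v\}$. There are $O(n^5)$ classes. We will show that each class has $O(n^3)$ patterns on $\{u,\dots,v\}$. Each of them determines $s_v$ and so has $O(n^2)$ completions, which proves the proposition.

Take two witnesses of one class, and let $J$ be the set of jobs in $\{u,\dots,v\}$ on which they differ. A critical job has its marginal value within $\omega\le\varepsilon\lambda$ of $\lambda$. Each $l\in J$ deviates in one witness and not in the other, so the third property of Proposition 2 gives
$$(1-\varepsilon)a_u\le a_l\le a_v/(1-\varepsilon).$$
Any two deviations in $J$ are thus in a ratio of at least $(1-\varepsilon)^4$. Consequently,
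$$|a_l-a_{l'}|\le5\varepsilon a_{l'}\qquad\text{for all }l,l'\in J.\tag{6}$$

*Step 2: a forbidden configuration.* Let $N_i=\sum_{l\le i}(\delta'_l-\delta_l)$. We claim that there are no $j<k$ in $J$ with
$$(\delta_j,\delta_k)=(1,0),\qquad(\delta'_j,\delta'_k)=(0,1),\qquad N_{j-1}=N_k\ge1.\tag{7}$$
Suppose that there are. The witnesses then have equally many ones between $j$ and $k$, so Proposition 3 applies. Proposition 2 gives $m_j\ge\lambda\ge m_k$, as well as $m'_j\le\lambda'\le m'_k$ and $m'_j<m'_k$. Hence
$$E=\Delta m_k-\Delta m_j>0,\qquad\Delta m_j\le\omega,\qquad\Delta m_k\ge-\omega,$$
and so $|\Delta m_k|\le\omega+E$. The witnesses agree before $u$, so (6) and $N_{j-1}\ge1$ imply $3/2\le D/a_j\le2n$. Inequality (3) now yields
$$\frac E2\le\kappa\,(\omega+E),\qquad\text{where }\kappa=\frac{2n|a_k-a_j|+|\Delta P|}{a_k}.\tag{8}$$

We bound $\kappa$ twice. Both bounds use $\Delta P=\sum_{j<l<k}(a_l-a_k)(\delta'_l-\delta_l)$, which holds because the numbers of ones agree.

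First, (6) gives $\kappa\le15n\varepsilon=1/4$. By (8), $E\le\omega$, and therefore $E\le4\kappa\omega$.

Second, let $\zeta=\varepsilon E/\omega\le\varepsilon$. By (5), $\theta_{jk}\le\zeta$, so $a_j\ge(1-\zeta)a_k$ and $|a_k-a_j|\le2\zeta a_k$. In each witness, $m_j$ and $m_k$ are within $E\le\omega$ of the threshold, and hence are at least $\omega/(2\varepsilon)$. The ratios of the threshold to $m_j$ and to $m_k$ thus differ from $1$ by at most $2\zeta$. For $l\in J$ between $j$ and $k$, the third property of Proposition 2 gives
$$(1-3\zeta)a_k\le(1-2\zeta)a_j\le a_l\le(1+2\zeta)a_k .$$
It follows that $|\Delta P|\le3n\zeta a_k$ and $\kappa\le7n\zeta$. We obtain $E\le4\kappa\omega\le28n\varepsilon E<E$, a contradiction. This proves the claim.

*Step 3: counting.* Along $J$, the sequence $N_i$ is a walk with steps $\pm1$ that starts and ends at $0$. By the claim, once the walk steps down from a positive level, it never returns to that level. Exchanging the two witnesses, once it steps up from a negative level, it never returns to that level.

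The walk therefore has at most one positive excursion, with a single peak, and at most one negative excursion, with a single trough. Its steps form at most three runs of equal sign. In particular, there are no four jobs in $\{u,\dots,v\}$ on which one witness reads $1010$ and the other reads $0101$.

The Sauer–Shelah lemma [10] states that a family of more than $\sum_{i=0}^3\binom ni$ binary vectors of a common length at most $n$ realizes all $16$ possibilities on some four coordinates. The class therefore has $O(n^3)$ patterns on $\{u,\dots,v\}$. □

**Proposition 7.** *The function $G$ has $O(n^{16}L)$ pieces on $(0,\infty)$.*

*Proof.* Every positive breakpoint of $G$ is a ratio of two positive integers not exceeding $2^L$. The parameter $\beta$ of a witness is thus at most $2^L+1$ and has a denominator of at most $2^{2L+1}$. This is also a common denominator of its marginal values. Since $0<\rho\le\lambda$ and $\theta_{jk}\le1$, we get
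$$2^{-2L-1}\le\rho\le2^{2L+2}.$$
Hence $O(L)$ ranges $(R/2,R]$ contain all the margins.

For one range, cut the intervals of Proposition 5 into $O(n^6)$ intervals of length $\omega=\varepsilon R/2$. By Proposition 6, each of them accounts for $O(n^{10})$ witnesses with margin in that range. □

## 5. Release dates and several budgets

We return to problem (1). As in the treatment of time-warp in [5], we split the sequence at a job that starts at its release date.

*Proof of Theorem 1.* Fix a piece of $F(i,\gamma,\cdot)$, a point $\beta>0$ in its interior and a maximizer $\delta$. Every maximizer at $\beta$ completes job $i$ at time $t_i(\delta)$, which is the slope of the piece. We count the possible values of this time.

Let $u\le i$ be the last job that starts at its release date under $\delta$. For any scenario $\eta$ and $u\le j\le i$, define
$$\tilde t_j(\eta)=r_u+\sum_{l=u}^j(\bar p_l+\eta_l\hat p_l).$$
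Then $\tilde t_j(\eta)\le t_j(\eta)$, with equality for $\eta=\delta$.

Cutting $\{u,\dots,i\}$ after each position of $I$ gives at most $q$ segments. Once its starting time is fixed, a segment defines an instance of Section 3 as follows.

- The $a_j$ are its positive deviations. The prescribed number of ones is the number of these deviations that $\delta$ uses.
- The penalties are evaluated at the times $\tilde t$. The penalty of a job with zero deviation is added to that of the closest preceding job of the segment with positive deviation. It is a constant if there is no such job.

Let $b>0$ be $\beta$ plus the sum of $f_j(t_j(\delta)+1)-f_j(t_j(\delta))$ over the jobs $j\le i$ after the segment. Take any maximizer of the segment's instance at $b$, and substitute it into $\delta$. The resulting scenario $\eta$ respects all budgets.

By the tangent inequalities, the objective value of $\eta$ is at least $F(i,\gamma,\beta)$ when computed with the times $\tilde t_j(\eta)$ for $j\ge u$. Its true value is larger by at least $\beta(t_i(\eta)-\tilde t_i(\eta))\ge0$. Hence $\eta$ is a maximizer, and
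$$\tilde t_i(\eta)=t_i(\eta)=t_i(\delta).$$
All maximizers of the segment's instance at $b$ therefore have the same total deviation as $\delta$ has on the segment. This total is the slope of a piece of the corresponding function $G$.

Given the starting time of the segment, there are at most $n+1$ choices for the number of ones. Proposition 7 then leaves $O(n^{17}L)$ possible totals, each of which determines the starting time of the next segment. The first segment starts at $r_u$, and there are at most $n$ choices for $u$. Hence
$$|\mathcal L(i,\gamma)|\le n\cdot\big(O(n^{17}L)\big)^q ,$$
and Proposition 1 completes the proof. □

**Remark 1.** *We have not tried to reduce the exponent. The classes used in the analysis play no role in the algorithm, whose running time depends only on the actual number of pieces. Monotonicity of the penalties is essential to our proof, through the inequalities $W_1\ge\dots\ge W_n$. Theorem 1 therefore does not cover earliness or holding costs, and we do not settle that case for a single budget.*

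## 6. Many budgets

Consider the following problem. We are given $q$ lists of integers and a target $T$, and must decide whether one number can be chosen from each list so that the sum is $T$.

This problem is $\mathcal{NP}$-hard, since it contains Partition. It is also W[1]-hard with parameter $q$, by the reduction of Downey and Fellows [11] from the W[1]-hard problem Perfect Code. That problem asks for $q$ vertices of a graph whose closed neighborhoods partition the vertex set. Each list then holds the incidence vectors of the closed neighborhoods, read in base $q+1$, and all digits of $T$ are equal to one.

After shifting and doubling the numbers, we may assume that list $\ell$ consists of even integers
$$0=u_{\ell,0}<\dots<u_{\ell,n_\ell}=U_\ell,$$
and that $1\le T\le U=\sum_\ell U_\ell$. We build an instance whose objective is a concave quadratic function of the chosen sum. This way of encoding a subset-sum problem is familiar from half-product minimization [12].

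*Proof of Theorem 2.* Let
$$M=3qU^2,\qquad A_\ell=(q-\ell+1)M,\qquad B_\ell=\sum_{k\le\ell}A_k,\qquad R_\ell=\sum_{k\ge\ell}U_k .$$
Block $\ell$ consists of the jobs $(\ell,0),\dots,(\ell,n_\ell)$, and the blocks are processed in order. All release dates and nominal processing times are zero. At most $\ell$ jobs may deviate in the first $\ell$ blocks. The remaining data are as follows.

- Job $(\ell,j)$ has deviation $A_\ell+u_{\ell,j}$.
- For $j<n_\ell$, it has weight $2(u_{\ell,j+1}-u_{\ell,j})$ and due date $B_\ell-R_\ell+(u_{\ell,j}+u_{\ell,j+1})/2$. This due date lies in $[B_\ell-U,B_\ell]$.
- The last job of each block has due date $0$. Its weight is $2T$ in the last block and $0$ in the others.

Suppose first that exactly one job $(\ell,j_\ell)$ deviates in each block. Write $u_\ell=u_{\ell,j_\ell}$ and $S_\ell=\sum_{k\le\ell}u_k$. The jobs of block $\ell$ before $(\ell,j_\ell)$ are on time, because $A_\ell\ge2U$. The others complete at $B_\ell+S_\ell$. The weighted tardiness of the jobs $(\ell,j)$ with $j<n_\ell$ thus adds up to
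$$2(U_\ell-u_\ell)(S_\ell+R_\ell)-(U_\ell^2-u_\ell^2)=(S_{\ell-1}+R_\ell)^2-(S_\ell+R_{\ell+1})^2 .$$
The sum over all blocks telescopes to $U^2-S_q^2$. Adding the cost $2T(B_q+S_q)$ of the last job gives
$$V^*-(S_q-T)^2,\qquad\text{where }V^*=2TB_q+U^2+T^2.\tag{9}$$

Now consider any other feasible scenario, and let $\gamma_\ell\le\ell$ be its number of deviations in the first $\ell$ blocks. Block $\ell$ ends no later than
$$A_\ell\gamma_\ell+M\sum_{k<\ell}\gamma_k+qU\le B_\ell+qU .$$
The jobs with $j<n_\ell$ have total weight $2U$, so they cost at most $2(q+1)U^2$. Since $\gamma_\ell<\ell$ for some $\ell$, the last job ends no later than $B_q-M+qU$. By the choice of $M$, the total cost is at most $2TB_q<V^*$.

The optimal value of (1) is therefore $V^*$ if the target can be reached, and at most $V^*-1$ otherwise. The instance has $q$ budgets and polynomial size. □

In the lot-sizing problem of [3], the production plan $x\ge0$ is chosen before the demands $\bar p_i+z_i\hat p_i$ are revealed. The vector $z$ belongs to
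$$Z=\Big\{z\in[-1,1]^n\ \Big|\ \sum_{j\le i}|z_j|\le\Gamma_i\ \ \forall i\in I\Big\}.$$
The backlog at the end of period $i$ is $t_i(x,z)=\sum_{j\le i}(\bar p_j+z_j\hat p_j-x_j)$. Given nonnegative production, backlog and holding costs $c_i$, $b_i$ and $h_i$, the problem is
$$\min_{x\ge0}\ \sum_ic_ix_i+\max_{z\in Z}\sum_i\max\big(b_it_i(x,z),-h_it_i(x,z)\big).\tag{10}$$

*Proof of Theorem 3.* When $h=0$, the inner objective is convex and nondecreasing in $z$. It is thus maximized at a vertex of $Z\cap[0,1]^n$. The constraints of this polytope have consecutive ones and the budgets are integers, so its vertices are binary. The inner problem is therefore (1) with weights $b_i$, zero nominal processing times and due dates
$$X_i=\sum_{j\le i}(x_j-\bar p_j).$$

Problem (10) is then a linear program with one constraint for each binary scenario and each set of periods with backlog. For fixed $q$, Theorem 1 separates these constraints in polynomial time, after scaling the data to integers. Polynomial separation implies polynomial optimization [13], which proves the second statement.

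For the first statement, take a Partition instance with positive integers $v_1,\dots,v_q$. Apply the construction of Theorem 2 to the lists $\{0,2v_\ell\}$ and the target $T=\sum_\ell v_\ell$. Every block has two jobs, so the budgets are equivalent to $\Gamma_i=\lceil i/2\rceil$. Let $w_i$ and $d_i$ be the resulting weights and due dates. Keep the deviations, and set
$$b_i=w_i,\qquad h_i=0,\qquad\bar p_i=B_q+U,\qquad c_i=\sum_{j\ge i}\pi_j,$$
where $\pi_j=w_j/2$ for $j<n$ and $\pi_n=w_n$. All demands are nonnegative, and $X=d$ corresponds to a plan $x\ge0$. If $c_0$ is the production cost of that plan, the production cost of any plan is $c_0+\sum_i\pi_i(X_i-d_i)$.

If there is no partition, the plan $X=d$ costs at most $c_0+V^*-1$.

If there is a partition, its two sides give two complementary scenarios, each of value $V^*$ in (9). In each scenario, retain only the last period and the deviating periods that come first in their block. For any plan, the backlog cost of that scenario is at least $V^*-\sum_i w_i(X_i-d_i)$, with the sum taken over the retained periods.

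The first period of each block is retained in exactly one of the two scenarios, the last period is retained in both, and all other periods have weight zero. Averaging shows that the worst-case backlog cost is at least $V^*-\sum_i\pi_i(X_i-d_i)$. Every plan therefore costs at least $c_0+V^*$. □
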